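# High-Dimensional k-Means Is Deterministic Annealing: The Exact Limiting Risk of Vector Quantization–Based Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

A vector quantization–based classifier clusters unlabeled data into $k$ cells and labels each cell by a vote. We compute its limiting risk when a fixed vector of informative features is observed together with $m$ Gaussian nuisance coordinates of variance $\sigma^2$, and $k$ and $m$ grow at any relative speed. Seen from the informative features, every optimal $k$-means partition approaches, in total variation, the soft assignment of deterministic annealing at temperature $T=2\sigma^2\lim k^{-2/m}$. The risk converges to the risk of that assignment. For every nontrivial problem, the Bayes risk is therefore reached if and only if $k^{1/m}\to\infty$. For two equally likely spherical Gaussian classes and subexponential $k$, the limit is exactly the Cover–Hart nearest-neighbor risk. We also prove that randomly initialized Lloyd's algorithm follows the annealing iteration at the same temperature, step by step. Consequences for mode classification in hybrid systems are derived.

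**Keywords:** Vector quantization, Deterministic annealing, High-dimensional classification, System identification.

## 1. Introduction

Vector quantization (VQ) followed by a majority vote is a standard way to build a small, interpretable classifier. In fixed dimension, the rule based on optimal $k$-means is Bayes consistent (Lugosi and Nobel, 1996), and so is the rule based on random prototypes (Györfi and Weiss, 2021). Motivated by hybrid system identification, Raghavan et al. (2026) prove convergence to the Bayes classifier for partitions with shrinking, regular cells. They illustrate this with Lloyd's algorithm and with deterministic annealing (Rose, 1998; Mavridis and Baras, 2023), and observe that the assumptions are costly to meet. In high dimension no affordable codebook has small cells, and these results do not say what the classifier converges to.

We answer this question when a low-dimensional signal is accompanied by $m$ Gaussian nuisance coordinates. The quantizer is not told which directions are informative. Hard $k$-means is usually regarded as the zero-temperature limit of annealing (Rose, 1998). We show that the nuisance coordinates give it a positive temperature,

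$$T=2\sigma^2\lim k^{-2/m}.$$

Theorem 8 identifies the limiting distribution of the informative parts of the optimal codevectors, the assignment probabilities, and the risk. Corollary 9 transfers the risk formula to classifiers trained on samples. Theorem 10 identifies the iterates of Lloyd's algorithm with those of annealing. To our knowledge, exact limits of this kind were not previously known.

The closest results come from rate–distortion theory. Donoho (2002) showed that compressing a noisy sequence acts like posterior sampling, and Weissman and Ordentlich (2005) showed that good codes imitate the optimal test channel. Both statements are averages over many coordinates. A fixed group of informative coordinates changes the total squared error by only $O(1)$, so it is invisible to such averages and even to second-order expansions (Kostina and Verdú, 2012). Indeed, Section 4.1 exhibits codebooks within $O(1)$ of the optimum whose risks range from chance level to nearly Bayes. Silva-Sánchez and Lederman (2025) describe a different high-dimensional failure of Lloyd's algorithm, which occurs at moderate sample sizes. The effect studied here persists with unlimited data.

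The proof has three steps. We first separate the cost of a codevector into a signal term and an angular term. We then show that random directions are optimal up to $o(1)$. Finally, we perturb the cost of each codevector separately, which turns this optimality into a statement about individual cells.

Section 2 formulates the problem and Section 3 solves it. Section 4 evaluates the limits for Gaussian classes and for a piecewise affine system. Section 5 concludes.

## 2. Problem Formulation

We first describe the data and the classifier, and then the annealing quantities that appear in the limit.

Let $(S,Y)\in\mathbb R^p\times\{0,1\}$ have a fixed law. Put $\eta(x)=\mathbb P(Y=1\mid S=x)$, and let $l^\star=\mathbb E\min(\eta(S),1-\eta(S))$ be the Bayes risk. The observation is

$$X=(S,Z)\in\mathbb R^{p+m},\qquad Z\sim\mathcal N(0,\sigma^2I_m)\text{ independent of }(S,Y).$$

Since $k$-means commutes with rotations, the alignment of $S$ with the coordinate axes is only notational.

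For a codebook $M=\{\mu_i\}_{i=1}^k$, let $a_i\in\mathbb R^p$ be the first block of $\mu_i$. Let $I$ be the index of the codevector nearest to $X$, with ties going to the smallest index. Define

$$D(M)=\mathbb E|X-\mu_I|^2,\qquad D^\star=\inf_MD(M),\qquad l(M)=\sum_{i=1}^k\min_{j\in\{0,1\}}\mathbb P(I=i,Y=j).$$

Thus $l(M)$ is the risk of the majority vote with unlimited labels. A *Lloyd step* replaces each $\mu_i$ by $\mathbb E[X\mid I=i]$. Codevectors of null cells may be placed arbitrarily.

**Definition 1** *Let $T>0$, let $V$ be a sub-Gaussian random vector, and let $\nu$ be a measure of mass at most one on the same space. Set*

$$K(x,y)=e^{-|x-y|^2/T},\qquad K\nu(x)=\int K(x,y)\,d\nu(y),\qquad F_V(\nu)=-T\,\mathbb E\log K\nu(V).$$

*We call $F_V$ the free energy. For a probability measure $\nu$, set*

$$q_\nu(x,y)=\frac{K(x,y)}{K\nu(x)},\qquad \kappa_\nu(y)=\mathbb E\,q_\nu(V,y),\qquad \Psi_\nu(y)=\frac{\mathbb E[Vq_\nu(V,y)]}{\kappa_\nu(y)}.$$

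*The Gibbs assignment sends $x$ to a random point with law $q_\nu(x,y)\,d\nu(y)$. An annealing step replaces $\nu$ by its image under $\Psi_\nu$. The risk of the best prediction of $Y$ from the Gibbs assignment of $V$ is*

$$l_V(\nu)=\int\min_{j\in\{0,1\}}\mathbb E\big[\mathbf 1_{\{Y=j\}}q_\nu(V,y)\big]\,d\nu(y).$$

**Problem 1** *Let $m\to\infty$, and assume:*

- *A1. $S$ has a density, and $\mathbb Ee^{\alpha|S|^2}<\infty$ for some $\alpha>0$.*
- *A2. $k\to\infty$ and $(\log k)/m\to R\in[0,\infty]$. Put $T=2\sigma^2e^{-2R}$.*

*Find the limit of $l(M)$ for optimal codebooks and for the iterates of Lloyd's algorithm, and decide when it equals $l^\star$.*

## 3. Theoretical Results

Lemma 2 recalls the optimality conditions for annealing, and Lemma 3 describes a single codevector. Lemmas 4 and 5 are auxiliary covering estimates. Lemmas 6 and 7 give matching bounds on the distortion and show that equality forces the Gibbs assignment. Theorems 8 and 10 then address the two parts of Problem 1.

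We assume A1 and A2 and rescale so that $\sigma=1$. Limits may be taken along subsequences, and inequalities are asserted for large $m$. Constants $C$ do not depend on $m$, and $\gamma$ is Euler's constant. The first lemma is classical (Csiszár, 1974; Lindsay, 1983).

**Lemma 2** *$F_V$ attains its minimum, and every minimizer is a probability measure. A probability measure $\nu$ is a minimizer if and only if $\kappa_\nu\le1$ everywhere, and then $\kappa_\nu=1$ $\nu$-a.e. All minimizers give the same $K\nu(V)$ almost surely. If $V$ has a density, the minimizer is unique.*

**Proof** Existence follows from vague compactness and Fatou's lemma. The mass is one because $F_V(\alpha\nu)=F_V(\nu)-T\log\alpha$. Differentiating at a minimizer in the direction of $\delta_y$ gives $\kappa_\nu(y)\le1$, while $\int\kappa_\nu\,d\nu=1$ always holds. Conversely, if $\kappa_\nu\le1$, Jensen's inequality gives

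$$\mathbb E\log\frac{K\nu'(V)}{K\nu(V)}\le\log\int\kappa_\nu\,d\nu'\le0,$$

with equality only if the ratio is one almost surely. If $V$ has a density, analyticity then gives $K\nu'=K\nu$ everywhere, and Fourier transformation gives $\nu'=\nu$. ■

Let $\nu_T$ be the minimizer of $F_S$, and define

$$l_T=l_S(\nu_T)\quad(T>0),\qquad l_0=l^\star. \tag{1}$$

We now choose coordinates. Write $Z=ru$, where $r=|Z|$ and $u$ is uniform on the unit sphere. For a unit vector $v$, define $c,s,w$ and $\tau$ by

$$\mathbb P(u\cdot v\ge c)=\frac1k,\qquad s^2=1-c^2,\qquad w=\frac{s^2}{mc},\qquad u\cdot v=c-w\tau .$$

A codevector $\mu=(a,\beta v)$, with $\beta\ge0$, has *direction* $v$ and *mark* $y=(a,\beta-c\sqrt m)\in\mathbb R^{p+1}$. Put $W_m=(S,c(r-\sqrt m))$. Expanding the square gives

$$J(\mu):=|X-\mu|^2-r^2s^2=|W_m-y|^2+2r\beta w\,\tau . \tag{2}$$

For a codebook, write $J_i=J(\mu_i)$ and let $\nu_m$ be the empirical law of the marks. Then $J_I=\min_iJ_i$ and $D(M)=ms^2+\mathbb EJ_I$.

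**Lemma 3**

*(a) We have $mc^2\to\infty$ and $2s^2\to T$. Moreover, $k\,\mathbb P(\tau\le t)\to e^t$ locally uniformly, and $k\,\mathbb P(\tau\le t)\le4e^{t/2}$ for $t\le0$.*

*(b) For any $k$ codevectors there is a random variable $N\ge0$ with $\mathbb EN^2\le Cs^4$ and $J_i\ge|S-a_i|^2-N$ for all $i$. If $T>0$, the minimum of $J$ over any $o(k)$ codevectors tends to $+\infty$ in probability. Both statements are uniform in the codevectors.*

*(c) If $T>0$, then uniformly in $\mu$, and locally uniformly in $(x,\omega)$,*

$$k\,\mathbb P\big(J(\mu)\le x\mid W_m=\omega\big)-e^{x/T}K(\omega,y)\to0 .$$

**Proof** (a) The density of $u\cdot v$ is proportional to $(1-x^2)^{(m-3)/2}$. Since $\sqrt m\,u\cdot v$ is asymptotically normal and $k\to\infty$, we get $mc^2\to\infty$. For fixed $x\in(0,1)$ we have $m^{-1}\log\mathbb P(u\cdot v\ge x)\to\frac12\log(1-x^2)$, so $s^2\to e^{-2R}$. The density of $\tau$ is proportional to

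$$g_m(t)=\Big(1+\frac{2t}m-\frac{s^2t^2}{m^2c^2}\Big)_+^{(m-3)/2}.$$

Here $g_m(t)\to e^t$ and $g_m(t)\le e^{t(m-3)/m}$. Apply dominated convergence to $k\,\mathbb P(\tau\le t)=\int_{-\infty}^tg_m\big/\int_{-\infty}^0g_m$.

(b) Minimizing over $\beta\ge0$ gives

$$J(\mu)-|S-a|^2\ \ge\ r^2\big(c^2-(u\cdot v)_+^2\big)\ \ge\ \frac{r^2}m\begin{cases}\min(s^2\tau,\,mc^2),&\tau\ge0,\\-s^2(2|\tau|+\tau^2),&\tau<0.\end{cases}$$

Both claims follow from (a), a union bound for $\min_i\tau_i$, and the independence of $r$ and $u$.

(c) For bounded $\omega$ we have $r/\sqrt m\to1$. The coefficient of $\tau$ in (2) equals $2s^2\,(r/\sqrt m)\,\beta/(c\sqrt m)$. It tends to $T$ uniformly for bounded $y$, and (a) then gives the claim for such $y$. The coefficient is always at most $4(1+|y|)$. For large $|y|$, the event therefore forces $\tau\le-(|\omega-y|^2-x)/(4+4|y|)$. This bound tends to $-\infty$ as $|y|\to\infty$, so both terms in (c) are then uniformly small. ■

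The vectors $W_m$ are uniformly sub-Gaussian. They converge in law, jointly with $Y$, to

$$W=(S,\rho),\qquad \rho\sim\mathcal N\big(0,\tfrac12-\tfrac T4\big)\text{ independent of }(S,Y).$$

The next two lemmas are tools from the theory of partial coverings, which goes back to Erdős et al. (1964). Hoehner and Kur (2026) treat antipodal congruent caps with $\log k=o(\sqrt m)$. Mulgund (2026) proves a sharp Gaussian comparison for equal thresholds, using truncated exponentials and a variation of thresholds, two devices that also appear below. We need unequal caps at all rates, so we include proofs. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

**Lemma 4** *Let $g$ be a standard Gaussian vector. Take finitely many unit vectors $v_i$ and thresholds $t_i\ge t\ge4$, and put $p_i=1-\Phi(t_i)$. Then*

$$\mathbb P(g\cdot v_i\le t_i\ \ \forall i)\ge\exp\Big(-\theta_t\sum_ip_i\Big),\qquad\theta_t=\frac{e^{1/t}}{\Phi(t-1)} .$$

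**Proof** We may assume that the $v_i$ are distinct. Fix $\theta>\theta_t$. For $z\in\prod_i[0,p_i]$, let $P_z$ be the polyhedron with thresholds $\Phi^{-1}(1-z_i)$. Choose $z$ to minimize the continuous function $\log\mathbb P(g\in P_z)+\theta\sum_iz_i$. It suffices to show that $z=0$.

Suppose not. Consider only indices with $z_i>0$, and let $t_i\ge t$ now denote their new thresholds. Let $f_i$ be the density of $g\cdot v_i$ given $g\in P_z$, relative to $\mathcal N(0,1)$. By Prékopa's theorem, $f_i$ is log-concave on $(-\infty,t_i]$. Since the normals are distinct, the partial derivative of $\log\mathbb P(g\in P_z)$ in $z_i$ exists and equals $-f_i(t_i)$. Minimality gives $f_i(t_i)\ge\theta$.

By the divergence theorem,

$$b:=\mathbb E[g\mid g\in P_z]=-\sum_i\varphi(t_i)f_i(t_i)\,v_i .$$

Taking the inner product with $b$ shows that $v_i\cdot b\le0$ for some $i$. For this $i$, put $a=t_i^{-2}$ and

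$$f(x)=\frac{e^{ax-a^2/2}}{\Phi(t_i-a)}\,\mathbf 1_{\{x\le t_i\}}.$$

This is a density relative to $\mathcal N(0,1)$. Its mean $a-\varphi(t_i-a)/\Phi(t_i-a)$ is positive because $t_i\ge4$. Also $f(t_i)\le\theta_t<f_i(t_i)$. As $\log(f_i/f)$ is concave, $\{f_i>f\}$ is an interval with right endpoint $t_i$. The two densities have equal mass, so the mean under $f_i$ is at least the mean under $f$. This contradicts $v_i\cdot b\le0$. ■

**Lemma 5** *Fix $L$. Uniformly over spherical caps $C_1,\dots,C_k$ with $p_i=\mathbb P(u\in C_i)\le L/k$,*

$$\mathbb P\Big(u\notin\bigcup_iC_i\Big)\ge\exp\Big(-\sum_ip_i\Big)-o(1).$$

**Proof** Fix $\varepsilon>0$ and discard the caps with $p_i<\varepsilon/k$, at a cost of $\varepsilon$. By Lemma 3(a), the others have the form $\{\tau_i\le t_i\}$, with center $v_i$ and uniformly bounded $t_i$.

Fix $\lambda\ge12$ and define an angle $\alpha\to0$ by $\sin\alpha=\lambda s/(c\sqrt m)$. Then $c\sin^2\alpha=\lambda^2w$ and $s\sin\alpha/\sqrt m=\lambda w$. Let $(x,u)$ be a uniformly random pair of unit vectors at angle $\alpha$. Given $x$, we have $u=x\cos\alpha+\xi\sin\alpha$, with $\xi$ uniform on the unit sphere of $x^\perp$. Let $\tilde v_i$ be the normalized projection of $v_i$ onto $x^\perp$. Then $u\in C_i$ if and only if

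$$\sqrt m\,\xi\cdot\tilde v_i\ \ge\ h_i(x):=\frac{\sqrt m\,\big(c-wt_i-\cos\alpha\;x\cdot v_i\big)}{\sin\alpha\,\sqrt{1-(x\cdot v_i)^2}} .$$

Condition for the moment on $u\in C_i$. Then $E=t_i-\tau_i$ is asymptotically standard exponential, and

$$x\cdot v_i=\cos\alpha\;u\cdot v_i+\sin\alpha\,\sqrt{1-(u\cdot v_i)^2}\;G/\sqrt m,$$

where $G$ is independent of $u$ and asymptotically standard normal. Both $u\cdot v_i$ and $x\cdot v_i$ equal $c+O_{\mathbb P}(w)$, so both square roots equal $s(1+o_{\mathbb P}(1))$. Since $w/c\to0$, substitution gives, uniformly in $i$,

$$h_i(x)=\lambda-G-E/\lambda+o_{\mathbb P}(1).$$

Call $i$ *regular* at $x$ if $\lambda/2\le h_i(x)\le2\lambda$. For large $\lambda$, and then large $m$, the conditional probability that $i$ is irregular is at most $\varepsilon/L$. Hence $u$ lies in an irregular cap with probability at most $\varepsilon$.

Now condition on $x$ alone, and write $\xi=g/|g|$ with $g$ standard Gaussian. With probability $1-o(1)$ we have $|g|\ge\sqrt m-m^{1/4}$. On this event, membership in a regular cap implies $g\cdot\tilde v_i\ge(1-m^{-1/4})h_i(x)$. These thresholds lie in $[\lambda/3,2\lambda]$, so the half-spaces have probabilities $(1+o(1))\,\mathbb P(u\in C_i\mid x)$, uniformly. By Lemma 4, $u$ avoids all regular caps with conditional probability at least

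$$\exp\Big(-(\theta_{\lambda/3}+o(1))\sum_i\mathbb P(u\in C_i\mid x)\Big)-o(1).$$

Average over $x$ using Jensen's inequality. Then let $m\to\infty$, $\lambda\to\infty$ and $\varepsilon\to0$, in that order. ■

For random codebooks, the mechanism in the next lemma is the familiar exponential race, as in the Poisson functional representation of Li and El Gamal (2018).

**Lemma 6** *Let the marks be deterministic and the directions independent and uniform. Probabilities in this lemma include the directions.*

*(a) Let $T>0$, and let $\nu_m$ converge weakly to a probability measure $\nu$. Then $J_I$ is uniformly integrable and $\mathbb EJ_I\to F_W(\nu)-\gamma T$. The gap between the two smallest $J_i$ converges in law to a strictly positive variable.*

*(b) Let $T=0$, and let the marks take finitely many fixed values $y^j$, each with positive limiting frequency. Then $\limsup\mathbb EJ_I\le\mathbb E\min_j|W-y^j|^2$.*

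**Proof** The $\tau_i$ are i.i.d. and independent of $X$. Fix $\delta>0$. For a set $B$ of $\lceil\delta k\rceil$ indices with uniformly bounded marks, (2) gives

$$J_I\le\max_{i\in B}|W_m-y_i|^2+4s^2\frac r{\sqrt m}\Big(\min_{i\in B}\tau_i\Big)_+ .$$

The survival function of $\min_{i\in B}\tau_i$ is log-concave and converges to $\exp(-\delta e^t)$. It therefore has a uniformly exponential upper tail. This proves (b). Together with Lemma 3(b), it also proves uniform integrability in (a).

Given $W_m=\omega$, the $J_i$ are independent. By Lemma 3(c), they converge to a Poisson process with mean $e^{x/T}K\nu(\omega)$ on $(-\infty,x]$, locally uniformly in $\omega$. The points of this process are distinct. The smallest has the law of $T\log E-T\log K\nu(\omega)$, where $E$ is standard exponential, and $\mathbb E\log E=-\gamma$. ■

We use two elementary facts when $T>0$ and $\nu_m$ converges weakly to a probability measure $\nu$. First, tightness gives $K\nu_m(\omega)\ge\frac12e^{-(|\omega|+C)^2/T}$. Hence

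$$q_{\nu_m}\to q_\nu\text{ locally uniformly},\qquad q_{\nu_m}(\omega,y)\le Ce^{C|\omega|}\text{ for bounded }y. \tag{3}$$

The same bound shows that $\kappa_\nu$ and $\Psi_\nu$ are continuous. Second, if $f_m\ge0$ converge locally uniformly to a continuous $f$, then

$$\liminf\int f_m\,d\nu_m\ge\int f\,d\nu. \tag{4}$$

**Lemma 7** *Let $T>0$. For any deterministic codebooks with $\nu_m\to\nu$ vaguely,*

$$\liminf\mathbb EJ_I\ge F_W(\nu)-\gamma T .$$

*If $\nu$ is a probability measure and $\mathbb EJ_I\to F_W(\nu)-\gamma T$, then $l(M)\to l_W(\nu)$ and*

$$\mathbb E\sum_i\big|\mathbb P(I=i\mid W_m)-\pi_i(W_m)\big|\to0,\qquad\pi_i(\omega):=\frac{K(\omega,y_i)}{\sum_jK(\omega,y_j)} . \tag{5}$$

**Proof** Fix $\varepsilon\in[0,1]$ and measurable functions $h_i:\mathbb R^{p+1}\to[-1,1]$, which may depend on $m$. Put

$$J^\varepsilon=\min_i\big(J_i+\varepsilon Th_i(W_m)\big),\qquad H^\varepsilon(\omega)=\frac1k\sum_iK(\omega,y_i)e^{-\varepsilon h_i(\omega)} .$$

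Given $W_m=\omega$, each event $\{J_i+\varepsilon Th_i(\omega)\le x\}$ is a cap for $u$, possibly empty. Lemmas 3(c) and 5 give

$$\mathbb P(J^\varepsilon>x\mid W_m=\omega)\ge\exp\big(-e^{x/T}H^\varepsilon(\omega)\big)-o(1), \tag{6}$$

locally uniformly in $(x,\omega)$ and uniformly in the $h_i$.

Take $\varepsilon=0$. Then $H^0=K\nu_m\to K\nu$ locally uniformly, so $\liminf\mathbb P(J_I>x)\ge\mathbb E\exp(-e^{x/T}K\nu(W))$. The negative parts of $J_I$ are bounded in $L^2$ by Lemma 3(b). Integrating the tails with Fatou's lemma proves the first claim.

Now assume equality, and put $\Xi=J^\varepsilon/T+\log H^\varepsilon(W_m)$. Tightness gives $|\log H^\varepsilon(\omega)|\le C(1+|\omega|^2)$. Thus the negative parts of $\Xi$ are bounded in $L^2$, and (6) gives $\liminf\mathbb P(\Xi>x)\ge\exp(-e^x)$. Consequently $\liminf\mathbb E\,\Xi\ge-\gamma$.

On the other hand, $J^\varepsilon\le J_I+\varepsilon Th_I(W_m)$, and Hoeffding's lemma gives

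$$\log H^\varepsilon\le\log H^0-\varepsilon\sum_i\pi_ih_i+\varepsilon^2/2 .$$

By assumption, $\mathbb EJ_I/T+\mathbb E\log H^0(W_m)\to-\gamma$. Combining these facts for $\varepsilon>0$,

$$\limsup\ \mathbb E\sum_ih_i(W_m)\big(\pi_i(W_m)-\mathbb P(I=i\mid W_m)\big)\le\varepsilon/2 .$$

Choose $h_i$ to be the sign of the bracket and let $\varepsilon\to0$. This proves (5).

Finally, $Y$ and $I$ are conditionally independent given $W_m$. By (5),

$$l(M)=\int\min_jA_m^j\,d\nu_m+o(1),\qquad A_m^j(y)=\mathbb E\big[\mathbf 1_{\{Y=j\}}q_{\nu_m}(W_m,y)\big].$$

By (3), $A_m^j$ converges locally uniformly to the corresponding function for $(W,\nu)$. Apply (4) to both $\min_jA_m^j$ and $\max_jA_m^j$. Their integrals sum to one, as do those of their limits. Both integrals therefore converge. ■

**Theorem 8** *Under A1 and A2, let the codebooks satisfy $D(M)-D^\star\to0$. Then:*

*(i) $l(M)\to l_T$, where $l_T$ is defined in (1).*

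*(ii) If $T>0$, the empirical law of $a_1,\dots,a_k$ converges weakly to $\nu_T$, and*

$$\mathbb E\sum_{i=1}^k\left|\,\mathbb P(I=i\mid S)-\frac{e^{-|S-a_i|^2/T}}{\sum_je^{-|S-a_j|^2/T}}\right|\to0 .$$

*(iii) If $l^\star<\min_j\mathbb P(Y=j)$, then $l_T>l^\star$ for every $T>0$. In that case $l(M)\to l^\star$ if and only if $k^{1/m}\to\infty$.*

**Proof** Let $T>0$. Every probability measure on $\mathbb R^{p+1}$ is a weak limit of laws of marks, because $c\sqrt m\to\infty$. Lemma 6(a) and the hypothesis therefore give $\limsup\mathbb EJ_I\le\min F_W-\gamma T$. Pass to any subsequence on which $\nu_m\to\nu$ vaguely. By Lemma 7, $\nu$ minimizes $F_W$, and

$$D^\star-ms^2\to\min F_W-\gamma T. \tag{7}$$

So $\nu$ is a probability measure, (5) holds, and $l(M)\to l_W(\nu)$.

It remains to remove the radial coordinate. Write $y=(a,y')$. Let $\nu'$ minimize $F_\rho$, and let $\kappa'$ be its function from Definition 1. The function associated with $\nu_T\otimes\nu'$ is $\kappa_{\nu_T}(a)\kappa'(y')\le1$, so this product minimizes $F_W$. By Lemma 2, $K\nu(W)=K\nu_T(S)\,K\nu'(\rho)$ almost surely. Hence

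$$\mathbb E[q_\nu(W,y)\mid S]=q_{\nu_T}(S,a)\,\kappa'(y'). \tag{8}$$

Now $\kappa_\nu=\kappa_{\nu_T}\kappa'$ equals one $\nu$-a.e., and both factors are at most one. Thus $\kappa'(y')=1$ $\nu$-a.e. Integrating (8) against $\nu$ shows that the first marginal $\lambda$ of $\nu$ satisfies $K\lambda(S)=K\nu_T(S)$ almost surely. Uniqueness gives $\lambda=\nu_T$, and (8) then gives $l_W(\nu)=l_T$.

Let $\lambda_m$ be the empirical law of the $a_i$. For fixed $x$, the functions

$$f_m(y)=\mathbb E[q_{\nu_m}(W_m,y)\mid S=x],\qquad \tilde f_m(y)=q_{\lambda_m}(x,a)$$

are probability densities with respect to $\nu_m$. By (3) they converge locally uniformly. By (8) their limits agree $\nu$-a.e., for almost every $x$ under the law of $S$. Applying (4) to their minimum gives $\int|f_m-\tilde f_m|\,d\nu_m\to0$. Together with (5) and bounded convergence, this proves (ii). None of the limits in (i) and (ii) depends on the subsequence.

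Now let $T=0$. The bound in Lemma 6(b) can be made arbitrarily small, so $\limsup\mathbb EJ_I\le0$. Lemma 3(b) then gives $\mathbb E|S-a_I|^2\to0$. For a bounded Lipschitz function $\tilde\eta$, the rule $\mathbf 1_{\{\tilde\eta(a_I)>1/2\}}$ depends only on $I$ and has excess risk at most $2\,\mathbb E|\eta(S)-\tilde\eta(a_I)|$. Approximating $\eta$ in $L^1$ proves (i).

For (iii), $l_T$ is the risk of a rule that predicts $1$ when the Gibbs assignment falls in some set $B$. If $\nu_T(B)\in\{0,1\}$, the rule is constant and its risk exceeds $l^\star$. Otherwise, since $q_{\nu_T}>0$, it predicts each label with positive probability at every point. As $\mathbb P(\eta(S)\ne\frac12)>0$, its risk again exceeds $l^\star$. ■

**Corollary 9** *Let $M$ minimize the empirical distortion on $n$ i.i.d. unlabeled points. Label its cells by majority vote on $n$ further i.i.d. labeled points. If $k(m+\log n)=o(\sqrt n)$, then the risk and the empirical loss of this classifier both converge to $l_T$ in probability.*

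**Proof** For a law supported in a centered ball of radius $B$, the expected excess distortion of the empirical minimizer is at most $12kB^2/\sqrt n$ (Biau et al., 2008). Choose $B^2=C(m+\log n)$ so that $\mathbb P(|X|>B)\le n^{-2}$. With probability at least $1-1/n$, the sample lies in this ball, and so does $M$. Apply the cited bound to the law conditioned on the ball. Removing the conditioning adds at most $4\,\mathbb E[|X|^2;|X|>B]=O(m/n)$ to the excess distortion. Thus $D(M)-D^\star\to0$ in probability, and Theorem 8 applies along almost surely convergent subsequences.

The risk and the empirical loss each differ from $l(M)$ by at most the $\ell^1$ error of the empirical law of $(I,Y)$. This error has mean at most $\sqrt{2k/n}$. ■

**Theorem 10** *Assume A1, A2 and $T>0$. Let $M^0$ have independent uniform directions, and deterministic marks whose empirical law converges weakly to a probability measure $\nu^0$. Let $M^t$ be the result of $t$ Lloyd steps, and $\nu^t$ the result of $t$ annealing steps for $W$. For each fixed $t$, in probability, the law of the marks of $M^t$ converges weakly to $\nu^t$, and*

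$$l(M^t)\to l_W(\nu^t),\qquad D(M^t)-ms^2\to F_W(\nu^t)-\gamma T .$$

*If moreover $F_W(\nu^t)\to\min F_W$ as $t\to\infty$, then $l(M^{t_m})\to l_T$ in probability for every sequence $t_m\to\infty$.*

**Proof** The last claim follows from the others, (7), Theorem 8, and the fact that Lloyd steps do not increase $D$.

Put $y_i^{t+1}=\Psi_{\nu^t}(y_i^t)$. Let $\bar M^t$ have marks $y_i^t$ and the original directions $v_i$, with the at most $o(k)$ negative radii replaced by zero. The law of its marks tends to $\nu^t$. Bars denote quantities computed from $\bar M^t$. Probabilities include the directions, while conditional expectations given a cell also condition on them. We prove by induction that

$$\frac1k\sum_i\min\big(1,|\mu_i^t-\bar\mu_i^t|\big)\to0\text{ in probability,}\quad\text{and }J_I\text{ is uniformly integrable for }M^t. \tag{9}$$

For $t=0$ this follows from Lemma 6. Assume (9) at time $t$. We drop that superscript and denote centroids by $\mu_i^+$ and $\bar\mu_i^+$.

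*Step 1: the two partitions agree.* By Lemma 6, the mean of $D(\bar M)-ms^2$ tends to $F_W(\nu)-\gamma T$. By Lemma 7, its infimum over all directions is asymptotically no smaller. So it converges in probability, and the equality case of Lemma 7 holds in probability for $\bar M$.

Choose $\varepsilon_m\to0$ such that, with probability tending to one, $|\mu_i-\bar\mu_i|\le\varepsilon_m$ for all but $\varepsilon_mk$ indices. By Lemma 3(b), the minimum cost over the exceptional indices tends to $+\infty$ in both codebooks.

Let $n_i$ be a unit vector along $\mu_i-\bar\mu_i$. Applying Lemma 3(b) to the two codebooks $\{\bar\mu_i\pm n_i\}$ gives a tight variable $N$ with $2|(X-\bar\mu_i)\cdot n_i|\le\bar J_i+N+1$. For all nonexceptional indices, therefore,

$$|J_i-\bar J_i|\le\varepsilon_m(\bar J_i+N+2).$$

The gap in Lemma 6(a) now gives $\mathbb P(I=\bar I)\to1$, and $J_I-\bar J_{\bar I}\to0$ in probability. With (9), this proves the conclusions of the theorem at time $t$.

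*Step 2: centroids are stable.* Let $n_i$ be any unit vectors, possibly depending on the codebook, and let $x>0$. If $(X-\mu_I)\cdot n_I>x$ and $J_I\le x^2/2$, then $J(\mu_I+xn_I)<-x^2/2$. Lemma 3(b), applied to $\{\mu_i\pm xn_i\}$, gives

$$\mathbb P\big(|(X-\mu_I)\cdot n_I|>x\big)\le\mathbb P(J_I>x^2/2)+Cx^{-4}. \tag{10}$$

So the squares of these projections are uniformly integrable, uniformly in the $n_i$. The same holds for $\bar M$.

Take $n_i$ along $\Delta_i=\mu_i^+-\mu_i$. Then $|\Delta_I|$ is a conditional mean of the projection, so $|\Delta_I|^2$ is uniformly integrable. The new minimum cost is at most $J_I-2(X-\mu_I)\cdot\Delta_I+|\Delta_I|^2$, and Lemma 3(b) bounds it below. This proves the second half of (9) at time $t+1$.

Let $G=\{I=\bar I\}$. Taking $n_i$ along $\mathbb E[(X-\mu_i)\mathbf 1_{G^c}\mid I=i]$ in (10) shows that $\mathbb E[(X-\mu_I)\mathbf 1_{G^c}\mid I]\to0$ in $L^1$. Also $\mathbb P(G\mid I)\to1$ in probability, and $|\Delta_I|$ is tight. Restricting cell $I$ to $G$ thus moves its centroid by $o_{\mathbb P}(1)$. The same is true for $\bar M$, and the restricted cells coincide. Hence $|\mu^+_{\bar I}-\bar\mu^+_{\bar I}|\to0$ in probability.

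*Step 3: the centroids of $\bar M$.* By (5), (3) and the uniform integrability of $W_m$, with probability tending to one, all but $o(k)$ indices satisfy

$$k\,\mathbb P(\bar I=i\mid\bar M)=\kappa_\nu(y_i)+o(1),\qquad\mathbb E[W_m\mid\bar I=i]=\Psi_\nu(y_i)+o(1). \tag{11}$$

The function $\kappa_\nu$ is positive and continuous, and the marks are tight. So any property that holds for the index $\bar I$ with probability tending to one also holds, in probability, for all but $o(k)$ indices.

Let $\delta_i$ be the component of $\mathbb E[Z\mid\bar I=i]$ orthogonal to $v_i$, and put $\tilde\delta_i=\delta_i/\max(1,|\delta_i|)$. Adding $(0,\tilde\delta_i)$ to each $\bar\mu_i$ lowers the distortion by at least $\mathbb E[|\tilde\delta_{\bar I}|^2\mid\bar M]$. It changes the $i$th mark by at most $1/(2\bar\beta_i)$, so the limiting law of the marks is still $\nu$. Since $\bar M$ already attains the bound of Lemma 7, $|\delta_{\bar I}|\to0$ in probability.

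For the remaining components, note that $(S,\,Z\cdot v_i-c\sqrt m)=W_m-(0,rw\tau_i)$. Work on the event $|y_{\bar I}|\le L$. There $rw\tau_{\bar I}\to0$ in probability by (2), because $\bar J_{\bar I}$ is tight and $\bar\beta_{\bar I}\to\infty$. It is uniformly integrable by (10), because

$$|rw\tau_i|\le|W_m-y_i|+|(X-\bar\mu_i)\cdot(0,v_i)|.$$

Its conditional mean given $\bar I$ therefore tends to zero on this event.

Transfer these statements from $\bar I$ to typical indices, let $L\to\infty$, and use (11). We obtain $|\bar\mu_i^+-\bar\mu_i^{t+1}|=o(1)$ for all but $o(k)$ indices, in probability. With Step 2, this proves the first half of (9) at time $t+1$. ■

By conditioning, Theorem 10 extends to random marks that are independent of the directions. In particular, it covers $k$ initial points drawn uniformly from any centered sphere of $\mathbb R^{p+m}$. The first partition does not depend on the radius, so we may take the radius to be $c\sqrt m$. This gives $\nu^0=\mathcal N(0,(1-T/2)I_p)\otimes\delta_0$. The factor $\delta_0$ is preserved, and the first factor follows the annealing iteration for $S$ alone. Under the hypothesis of Theorem 8(iii), the argument given there shows that $l_W(\nu^t)>l^\star$ at every step.

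## 4. Examples

The limits can be evaluated explicitly in two models related to those simulated by Raghavan et al. (2026).

### 4.1. Binary Classification

Suppose that a bounded signal $S_0\in\mathbb R^p$ is observed in unit white noise on all $p+m$ coordinates. For $R<\infty$, let $\nu$ be the law of $S_0+\mathcal N(0,(1-T/2)I_p)$. Then $K\nu$ is proportional to the density of $S$, so $\kappa_\nu\equiv1$, and Lemma 2 gives $\nu_T=\nu$.

When $\log k=o(m)$, this is the law of $S_0$ itself. Thus *optimal hard $k$-means recovers the distribution of the noise-free signal*. The link between entropic objectives and deconvolution is known (Rigollet and Weed, 2018), but $k$-means has no entropy term and is not given the noise level.

Now let $p=1$ and $S_0=b(2Y-1)$, with $b>0$ and equal priors. Then $2\eta(S)-1=\tanh(bS)$. Under the Gibbs assignment, the assigned point $A$ has law $\nu_T$, and $S=A+\mathcal N(0,T/2)$. The function $\mathbb E[\tanh(bS)\mid A]$ is odd and increasing in $A$, so

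$$l_T=\tfrac12-\tfrac12\,\mathbb E[\operatorname{sign}(A)\tanh(bS)] .$$

For every subexponential codebook size $k\to\infty$, this becomes

$$l(M)\to\tfrac12-\tfrac12\,\mathbb E\tanh^2(bS)=2\,\mathbb E[\eta(S)(1-\eta(S))],$$

the nearest-neighbor risk of Cover and Hart (1967). For $b=1$ it is about $0.225$, whereas $l^\star\approx0.159$. Yet the two-point codebook $(\pm b,0)$ attains $l^\star$ in every dimension.

Lloyd's algorithm reaches the same limit even from an almost Bayes optimal start. Let $R=0$, and initialize with random directions and with marks $(\pm\alpha_0,0)$ in equal proportions, where $\alpha_0>0$. Theorem 10 gives

$$\alpha_{t+1}=\mathbb E[S\tanh(\alpha_tS)],\qquad l(M^t)\to\tfrac12-\tfrac12\,\mathbb E[\tanh(\alpha_tS)\tanh(bS)] .$$

This is the classical EM recursion for two Gaussians (Daskalakis et al., 2017). The map is increasing and strictly concave on $[0,\infty)$, with fixed points $0$ and $b$, so $\alpha_t\to b$ monotonically. For large $\alpha_0$, the initial limiting risk is arbitrarily close to $l^\star$, and every Lloyd step increases it. After any diverging number of steps, the limit is the nearest-neighbor risk.

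Each of these initial codebooks is within $O(1)$ of $D^\star$, which is of order $m$. As $\alpha_0$ varies, their limiting risks fill the interval $(l^\star,\frac12)$. The tolerance $o(1)$ in Theorem 8 therefore cannot be replaced by $O(1)$.

### 4.2. Hybrid System Identification

Consider the piecewise affine benchmark of Raghavan et al. (2026), whose second mode is active when a scalar input lies in $(-1,2)$. Take this input $S$ uniform on $[-4,4]$, let $Y$ be the active mode, and append $m$ irrelevant Gaussian inputs of variance $\sigma^2$. The Bayes risk is zero. By Theorem 8, the limiting mode classification error of an optimal codebook is positive whenever $R<\infty$.

There is also a regime of complete failure. Since $\mathbb Ee^{\lambda S}\le e^{8\lambda^2/3}$,

$$\kappa_{\delta_0}(a)=e^{-a^2/T}\,\mathbb Ee^{2aS/T}\le1\qquad\text{whenever }T\ge32/3 .$$

Then $\nu_T=\delta_0$ and $l_T=3/8$, the error of always predicting the first mode. This happens, in particular, when all inputs are scaled to the same variance $16/3$ and $k$ is subexponential. The optimal partition is then asymptotically independent of the mode, and no amount of labeled data can repair the vote.

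## 5. Conclusion and Future Work

With many Gaussian nuisance coordinates, optimal $k$-means and Lloyd's algorithm act on the informative features as deterministic annealing at temperature $2\sigma^2k^{-2/m}$. This determines the limiting risk of the optimal VQ classifier at every growth rate of the codebook. For nontrivial problems, Bayes consistency requires superexponentially many codevectors.

Three restrictions remain. The nuisance is isotropic and Gaussian; for other product laws we conjecture that the temperature is the absolute slope of the distortion–rate function. The results are limits without rates. Finally, Theorem 10 concerns population Lloyd steps, and it covers unboundedly many steps only when the annealing iterates approach the minimum free energy. When $R=0$, an isotropic initialization starts at a point mass, and the analysis of its escape from that point is open.

## References

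G. Biau, L. Devroye, and G. Lugosi. On the performance of clustering in Hilbert spaces. *IEEE Transactions on Information Theory*, 54(2):781–790, 2008.

T. M. Cover and P. E. Hart. Nearest neighbor pattern classification. *IEEE Transactions on Information Theory*, 13(1):21–27, 1967.

I. Csiszár. On an extremum problem of information theory. *Studia Scientiarum Mathematicarum Hungarica*, 9:57–71, 1974.

C. Daskalakis, C. Tzamos, and M. Zampetakis. Ten steps of EM suffice for mixtures of two Gaussians. In *Conference on Learning Theory*, 2017.

D. L. Donoho. The Kolmogorov sampler. Technical report, Stanford University, 2002.

P. Erdős, L. Few, and C. A. Rogers. The amount of overlapping in partial coverings of space by equal spheres. *Mathematika*, 11(2):171–184, 1964.

L. Györfi and R. Weiss. Universal consistency and rates of convergence of multiclass prototype algorithms in metric spaces. *Journal of Machine Learning Research*, 22, 2021.

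S. Hoehner and G. Kur. On the optimality of random partial sphere coverings in high dimensions. arXiv:2501.10607, version of August 2026.

V. Kostina and S. Verdú. Fixed-length lossy compression in the finite blocklength regime. *IEEE Transactions on Information Theory*, 58(6):3309–3338, 2012.

C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Transactions on Information Theory*, 64(11):6967–6978, 2018.

B. G. Lindsay. The geometry of mixture likelihoods: a general theory. *Annals of Statistics*, 11(1):86–94, 1983.

G. Lugosi and A. Nobel. Consistency of data-driven histogram methods for density estimation and classification. *Annals of Statistics*, 24(2):687–706, 1996.

C. N. Mavridis and J. S. Baras. Online deterministic annealing for classification and clustering. *IEEE Transactions on Neural Networks and Learning Systems*, 34(10):7125–7134, 2023.

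A. Mulgund. Stochastic domination of Gaussian maxima: a resolution of the weak simplex conjecture. arXiv:2607.14087, 2026.

A. Raghavan, C. N. Mavridis, K. H. Johansson, and J. S. Baras. Convergence of vector quantization–based classifiers to the Bayes optimal classifier with applications to hybrid system identification. In *Learning for Dynamics and Control*, 2026.

P. Rigollet and J. Weed. Entropic optimal transport is maximum-likelihood deconvolution. *Comptes Rendus Mathématique*, 356:1228–1235, 2018.

K. Rose. Deterministic annealing for clustering, compression, classification, regression, and related optimization problems. *Proceedings of the IEEE*, 86(11):2210–2239, 1998.

D. Silva-Sánchez and R. R. Lederman. An observation on Lloyd's k-means algorithm in high dimensions. arXiv:2506.14952, 2025.

T. Weissman and E. Ordentlich. The empirical distribution of rate-constrained source codes. *IEEE Transactions on Information Theory*, 51(11):3718–3733, 2005.
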